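# Convergence of quantized relative-state consensus on arbitrary digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Filippov solutions of consensus protocols in which each agent sums nondecreasing, possibly discontinuous functions of its relative states. The digraph is fixed but arbitrary. For step functions, such as uniform quantizers, we prove that every bounded solution converges if and only if there is no nonconstant periodic solution. This holds exactly when certain finite digraphs attached to the equilibria are acyclic. For general monotone functions, Kolmogorov's cycle condition on the jumps is necessary and sufficient for all bounded solutions to converge under every constant bias. The proofs rest on a comparison principle that gives a greatest and a least Filippov solution from each initial state. As an application, the symmetric uniform quantizer can produce persistent oscillations on a strongly connected digraph. If the agents instead use rationally independent step sizes, every solution of the unbiased protocol reaches an equilibrium in finite time, on every weighted digraph.

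## I. Introduction

In many networks an agent measures only its position relative to its neighbors, and only coarsely. This leads to the protocol

$$
\dot x_i=F_i(x):=b_i+\sum_{j\ne i}g_{ij}(x_j-x_i),\qquad i=1,\dots,n, \tag{1}
$$

where each $g_{ij}:\mathbb R\to\mathbb R$ is nondecreasing and $b_i$ is a constant bias. The main example has $b=0$ and $g_{ij}=a_{ij}\mathtt q$, with $\mathtt q$ a uniform quantizer.

Earlier work on continuous-time quantized consensus falls into two groups. When the states themselves are quantized, convergence results are available for both undirected and directed graphs [1]–[3]. When relative states are quantized, undirected graphs were treated in [4], [5], and Lyapunov error estimates on digraphs were given in [6]. For signum functions on arbitrary digraphs, Li, Wang and Li [7] characterized agreement, using a larger inclusion in which each relay switches independently. For locally Lipschitz monotone functions on bidirectional graphs, velocity alignment was studied in [8].

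Our starting point is the paper of Wei, Yi, Sandberg and Johansson [1]. Under suitable conditions on the $g_{ij}$, they obtained convergence of all Filippov solutions to an explicit set for undirected graphs, directed rings and directed trees. They showed that other digraphs can have equilibria outside this set. They also exhibited unbounded solutions, called *sliding consensus* as in [9]. Their work leaves open when the solutions on a general digraph stay bounded, and when they settle.

This paper makes three contributions.

1. We prove a comparison principle for the Filippov solutions of (1), although these need not be unique (Theorems III.2 and III.3).
2. We give exact criteria for boundedness and convergence. If the graph has a root and the functions on its edges are unbounded in both directions, all solutions are bounded exactly when no rigid drift exists (Theorem IV.1). Uniqueness for every bias, and convergence of bounded solutions for every bias, are both equivalent to a cycle condition (Theorem IV.2). The main result, Theorem V.2, characterizes convergence of all bounded solutions of any one system with step functions.
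3. We apply these results to uniform quantizers on general digraphs (Section VI).

Several tools are classical. Comparison methods for discontinuous quasimonotone equations appear in [10], under a semicontinuity hypothesis that we do not impose. Drifts indexed by orders were studied in [11]. The passage from monotonicity to nonexpansiveness is due to Crandall and Tartar [12], and the long-time theory of such maps is developed in [13]–[15]. To our knowledge, the comparison principle for (1) and the criteria above are new.

Section II collects preliminaries, and Section III proves the comparison principle. Sections IV and V treat monotone functions and step functions, respectively. Section VI deals with quantizers, and Section VII concludes.

## II. Preliminaries

Let $\mathcal I=\{1,\dots,n\}$. The graph $\mathcal G$ has an edge from $j$ to $i$ if $g_{ij}$ is nonconstant, and $j$ is then a *neighbor* of $i$. A *root* is a node with a directed path to every other node.

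Vector inequalities are componentwise, and a vector is *positive* if all its entries are. We write $\|\cdot\|$ for the maximum norm, $\mathbf 1_A$ for the indicator vector of $A\subseteq\mathcal I$, $\mathbf 1$ for $\mathbf 1_{\mathcal I}$, and $v_A$ for the restriction of $v$ to $A$.

The Filippov map of (1) is

$$
\mathcal K(x)=\bigcap_{\delta>0}\ \bigcap_{Z\text{ null}}\overline{\mathrm{co}}\,F\big(\{y:\|y-x\|<\delta\}\setminus Z\big).
$$

A *solution* is a locally absolutely continuous curve with $\dot x\in\mathcal K(x)$ almost everywhere. A point $e$ is an *equilibrium* if $0\in\mathcal K(e)$.

Let $g_{ij}^+$ and $g_{ij}^-$ be the right and left limits of $g_{ij}$. An *order* means a strict total order $\sigma$ on $\mathcal I$, and we read $j\succ_\sigma i$ as "$j$ is above $i$". Define

$$
F_i^\sigma(x)=b_i+\sum_{j\succ_\sigma i}g^+_{ij}(x_j-x_i)+\sum_{j\prec_\sigma i}g^-_{ij}(x_j-x_i).
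$$

**Property II.1.** *For every $x$, $\mathcal K(x)=\mathrm{co}\{F^\sigma(x):\sigma\text{ an order}\}$.*

*Proof.* The vectors $h$ with two equal coordinates form a null set. The remaining vectors split into open cones, one for each order. As $h\to0$ in the cone of $\sigma$, we have $F(x+h)\to F^\sigma(x)$. Each cone meets every ball around the origin in a set of positive measure. ∎

Thus the elements of $\mathcal K(x)$ are the expectations $\mathbb EF^\sigma(x)$ over random orders. The map $\mathcal K$ is locally bounded, has closed graph, and satisfies $\mathcal K(x+c\mathbf 1)=\mathcal K(x)$.

**Lemma II.2.** *Let $x\le y$ and $x_i=y_i$. Suppose that every $j$ with $x_j=y_j$ and $j\succ_\sigma i$ satisfies $j\succ_\tau i$. Then $F_i^\sigma(x)\le F_i^\tau(y)$.*

*Proof.* Compare the sums term by term. If $x_j<y_j$, then $g^+_{ij}(x_j-x_i)\le g^-_{ij}(y_j-y_i)$. If $x_j=y_j$, use the hypothesis. ∎

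We use the following standard facts [16], [17].

**Property II.3.**

1. *Let $H(t,x)$ be bounded on $[0,t_1]\times\mathbb R^n$, with nonempty compact convex values. If it is measurable in $t$ and has closed graph in $x$, then $\dot x\in H(t,x)$ has a solution on $[0,t_1]$ from every initial state.*
2. *A locally uniform limit of solutions of (1) is a solution.*
3. *At almost every time, the derivative of a maximum of finitely many absolutely continuous functions equals the derivative of each function attaining it.*

A locally absolutely continuous curve $u$ is a *subsolution* if, for almost every $t$, we have $\dot u(t)\le v$ for some $v\in\mathcal K(u(t))$. A constant subsolution is a *subequilibrium*. Reversing the inequality defines *supersolutions* and *superequilibria*. The *reflection* $x\mapsto-x$ gives another system of the form (1), with data $-b$ and $-g_{ij}(-\,\cdot)$. It reverses orders and exchanges subsolutions with supersolutions.

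A *step function* has finitely many discontinuities in each bounded interval and is constant between them. Suppose that all $g_{ij}$ are step functions. For each point $e$ there is then an $\eta>0$ such that

$$
\text{each }g_{ij}(s)\text{ is constant on each of the two intervals }0<\pm(s-e_j+e_i)\le2\eta. \tag{2}
$$

Call $\sigma$ *compatible* with $h$ if $h_j>h_i$ implies $j\succ_\sigma i$. By (2),

$$
\mathcal K(e+h)=\mathrm{co}\{F^\sigma(e):\sigma\text{ compatible with }h\},\qquad\|h\|\le\eta. \tag{3}
$$

## III. Comparison of Filippov Solutions

No assumption on the graph is made in this section.

**Lemma III.1.** *The componentwise maximum of two subsolutions is a subsolution.*

*Proof.* Let $z=\max(u,u')$. At almost every time there are random orders $\sigma,\sigma'$ with $\dot u\le\mathbb EF^\sigma(u)$ and $\dot u'\le\mathbb EF^{\sigma'}(u')$. Put $A=\{i:u_i\ge u_i'\}$. By Property II.3 we may assume that $\dot z=\dot u$ on $A$ and $\dot z=\dot u'$ on $A^c$.

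Let $\tau$ place $A$ above $A^c$, ordering $A$ by $\sigma$ and $A^c$ by $\sigma'$. Lemma II.2 gives $F^\sigma_i(u)\le F_i^\tau(z)$ for $i\in A$, and $F^{\sigma'}_i(u')\le F_i^\tau(z)$ for $i\notin A$. Hence $\dot z\le\mathbb EF^\tau(z)$. ∎

**Theorem III.2.** *Let $u$ be a subsolution and $U$ a supersolution on $[0,t_1]$ or on $[0,\infty)$, with $u\le U$.*

1. *From every $x_0$ with $u(0)\le x_0\le U(0)$ there is a solution with $u\le x\le U$.*
2. *If $u$ and $U$ are constant, there is an equilibrium between them.*

*Proof.* Let $\pi(t,x)$ be the componentwise projection of $x$ onto the box $[u(t),U(t)]$. Put $A=\{i:x_i<u_i(t)\}$ and $B=\{i:x_i>U_i(t)\}$. These sets are disjoint. Define

$$
H(t,x)=\{v\in\mathcal K(\pi(t,x)):\ v_A\ge\dot u_A(t),\ v_B\le\dot U_B(t)\}.
$$

On the null set of times where the defining inequality of $u$ or $U$ fails, omit the two constraints.

To see that $H(t,x)$ is nonempty, take random orders with $\dot u\le\mathbb EF^\sigma(u)$ and $\dot U\ge\mathbb EF^{\sigma'}(U)$. Let $\tau$ place $A$ at the bottom, ordered by $\sigma$, and $B$ at the top, ordered by $\sigma'$. By Lemma II.2, $\mathbb EF^\tau(\pi(t,x))\in H(t,x)$.

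The values of $H$ are compact and convex. The map is measurable in $t$, and it is bounded when $t$ ranges over a compact interval. It has closed graph in $x$ because $A$ and $B$ are defined by strict inequalities. Hence $\dot x\in H(t,x)$ has a solution from $x_0$.

Along this solution, $\dot x_i\ge\dot u_i$ almost everywhere on $\{x_i<u_i\}$. Therefore $x\ge u$, and similarly $x\le U$. Thus $\pi(t,x)=x$, and $x$ solves (1).

If $u$ and $U$ are constant, the map $x\mapsto\pi(x)+H(x)$ has bounded range. Kakutani's theorem gives a point with $x-\pi(x)\in H(x)$. An index in $A$ or $B$ would violate the constraints defining $H$. Hence $x=\pi(x)$ and $0\in\mathcal K(x)$. ∎

In particular, a curve that is both a subsolution and a supersolution is a solution.

**Theorem III.3.** *All solutions of (1) extend to $[0,\infty)$. Among those starting at $x_0$ there are a greatest one, $\Phi_t^+(x_0)$, and a least one, $\Phi_t^-(x_0)$. The maps $\Phi^\pm_t$ form semiflows that preserve $\le$, commute with adding multiples of $\mathbf 1$, and are nonexpansive in the maximum norm.*

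*Proof.* Put $C=\max_\sigma\|F^\sigma(x_0)\|$. Let $u$ be a subsolution with $u(0)\le x_0$, and let $m(t)=\max_i(u_i(t)-x_{0,i})$. At a maximizing index, Lemma II.2 gives $F^\sigma_i(u)\le F_i^\sigma(x_0+m\mathbf 1)\le C$. Thus $\dot m\le C$, and

$$
u(t)\le x_0+Ct\mathbf 1. \tag{4}
$$

This bound and its reflection exclude finite escape times. The right side of (4) is a supersolution. By Theorem III.2, $u$ therefore lies below some solution starting at $x_0$.

The solutions from $x_0$ form a nonempty set that is compact for locally uniform convergence. By Lemma III.1 and the preceding paragraph, any finitely many of them lie below another one. The finite intersection property gives a greatest solution. It dominates every subsolution with $u(0)\le x_0$, so $\Phi^+_t$ preserves $\le$.

Tails and concatenations of solutions are solutions, which gives both inequalities in $\Phi^+_{t+s}=\Phi^+_t\circ\Phi^+_s$. Commutation with translations follows from $\mathcal K(x+c\mathbf 1)=\mathcal K(x)$. Nonexpansiveness follows by applying $\Phi_t^+$ to $x\le y+\|x-y\|\mathbf 1$. Reflection gives the statements about $\Phi^-$. ∎

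The first assertion of the next theorem also follows from the theory of nonexpansive maps [13], [14]; we include a direct proof. The second uses a scaling argument familiar from homogeneous sliding modes [18].

**Theorem III.4.** *Every bounded orbit of $\Phi^+$ or $\Phi^-$ converges to a fixed point of that semiflow, and hence to an equilibrium. If all $g_{ij}$ are step functions, the limit is reached in finite time.*

*Proof.* Let $x(t)$ be a bounded orbit of $\Phi=\Phi^+$ or $\Phi=\Phi^-$. It is Lipschitz. By nonexpansiveness, the limit

$$
d(s)=\lim_{t\to\infty}\|x(t+s)-x(t)\|,\qquad s\ge0,
$$

exists. The function $d$ is bounded and continuous, and $d(0)=0$. Let $y$ be a locally uniform limit of translates $x(t_k+\cdot)$ with $t_k\to\infty$. Then $\|y(t+s)-y(t)\|=d(s)$ for all $t$ and $s\ge0$.

Suppose that $d\not\equiv0$. For small $\theta>0$, the function $d(s)-\theta s$ has a largest maximizer $s_0>0$. By the pigeonhole principle there are two times $t$ and $t+\varepsilon$, with $0<\varepsilon<s_0$, at which $y(\cdot+s_0)-y(\cdot)$ attains its norm in the same coordinate $i$ and with the same sign. Regrouping the four terms gives

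$$
\begin{aligned}
2d(s_0)&\le|y_i(t+\varepsilon+s_0)-y_i(t)|+|y_i(t+s_0)-y_i(t+\varepsilon)|\\
&\le d(s_0+\varepsilon)+d(s_0-\varepsilon)<2d(s_0).
\end{aligned}
$$

This is a contradiction, so $y$ is a constant $e$. Continuity gives $\Phi_s(e)=e$ for all $s$. The distance $\|x(t)-e\|$ is nonincreasing and tends to zero along $t_k$, so $x(t)\to e$.

Now let the $g_{ij}$ be step functions, and take $\eta$ as in (2). Balls around $e$ are invariant under $\Phi$. Let $0<\kappa\le1$. By (3), a curve $e+h(t)$ with $\|h(t)\|\le\eta$ is a solution exactly when $e+\kappa h(t/\kappa)$ is one. Extremality therefore gives

$$
\Phi_{\kappa t}(e+\kappa h)-e=\kappa\big(\Phi_t(e+h)-e\big),\qquad\|h\|\le\eta.
$$

The set of $h$ with $\|h\|=\eta$ and $\Phi_t(e+h)\to e$ is compact, by nonexpansiveness. By Dini's theorem there is a $t_*$ such that $\|\Phi_{t_*}(e+h)-e\|\le\eta/2$ on this set. An orbit that converges to $e$ and is at distance $\kappa\eta$ from it thus halves this distance within time $\kappa t_*$. The successive halving times have a finite sum. ∎

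## IV. Systems with Monotone Communication

We first consider boundedness. Define

$$
\Lambda=\{\lambda\in\mathbb R:\lambda\mathbf 1\in\mathcal K(e)\text{ for some }e\}.
$$

These are the speeds of the rigid motions $e+\lambda t\mathbf 1$ that solve (1). Sliding consensus at constant speed is the case $e\in\mathrm{span}\{\mathbf 1\}$.

**Theorem IV.1.** *Suppose that $\mathcal G$ has a root and that, on every edge, $g_{ij}(s)\to\pm\infty$ as $s\to\pm\infty$. Then $\Lambda$ is a nonempty compact interval $[\lambda^-,\lambda^+]$, and $\Phi_t^\pm(x_0)-\lambda^\pm t\mathbf 1$ converges for every $x_0$. Every solution satisfies*

$$
\lambda^-t-C\le x_i(t)\le\lambda^+t+C
$$

*for some constant $C$. In particular, all solutions are bounded if and only if $\Lambda=\{0\}$.*

*Proof.* We first show that for each $C_0$ there is an $R$ such that

$$
v\in\mathcal K(x),\ \|v\|\le C_0\quad\Longrightarrow\quad\max_ix_i-\min_ix_i\le R. \tag{5}
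$$

Suppose that $x_i\ge\max_kx_k-R'$. Each term of the sum in $F_i^\sigma(x)$ is then at most $g_{ij}^+(R')$. Since $v_i\ge-C_0$, we obtain a lower bound on each $g^+_{ij}(x_j-x_i)$, and hence on $x_j-x_i$ for each neighbor $j$. Start at a maximal agent and follow neighbors back to a fixed root. This bounds the distance from the root to the maximum. Reflection bounds its distance to the minimum, which proves (5).

By nonexpansiveness and (4), the orbit $\Phi^+_t(0)$ is globally Lipschitz. Let $M(t)$ and $m(t)$ be its largest and smallest coordinates. By (5), $M-m$ is bounded. By Theorem III.3, $M$ is subadditive and $m$ is superadditive. Fekete's lemma gives a number $\lambda^+$ with $m(t)\le\lambda^+t\le M(t)$ for all $t$.

Consequently all orbits of $\Phi_t^+-\lambda^+t\mathbf 1$ are bounded. This is the greatest semiflow of (1) with bias $b-\lambda^+\mathbf 1$, so its orbits converge by Theorem III.4. Any limit $e^+$ satisfies $\lambda^+\mathbf 1\in\mathcal K(e^+)$. Reflection gives $\lambda^-$ and $e^-$. The stated bounds follow, as does $\Lambda\subseteq[\lambda^-,\lambda^+]$.

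Finally, let $\lambda^-\le\lambda\le\lambda^+$. For the bias $b-\lambda\mathbf 1$, the point $e^+-c\mathbf 1$ is a subequilibrium and $e^-$ is a superequilibrium. They are ordered when $c$ is large, so $\lambda\in\Lambda$ by Theorem III.2. ∎

Next we consider uniqueness. Denote the jumps at $x$ by

$$
w_{ij}(x)=g_{ij}^+(x_j-x_i)-g_{ij}^-(x_j-x_i)\ge0.
$$

**Theorem IV.2.** *For arbitrary nondecreasing $g_{ij}$, the following are equivalent.*

(a) *For every $x$ and all distinct $i_1,\dots,i_k$ with $k\ge3$, writing $i_{k+1}=i_1$,*

$$
\prod_{l=1}^kw_{i_li_{l+1}}(x)=\prod_{l=1}^kw_{i_{l+1}i_l}(x). \tag{6}
$$

(b) *For every bias $b$, the solution from each initial state is unique.*

(c) *For every bias $b$, every bounded solution converges.*

*Proof.* (a)⇒(b). Let $x,y$ be solutions and put $m=\max_i(x_i-y_i)$. At almost every time, $\dot m=\dot x_i-\dot y_i$ for all $i$ in the set $S$ of maximizers. For $i,j\in S$, the jumps at $x$ and at $y$ have a common value $w_{ij}$.

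Draw an arc from $i$ to $j$ in $S$ when $w_{ij}>0$, and choose a strong component $D$ with no outgoing arc. By (6), every arc in $D$ is reciprocated. Kolmogorov's criterion [19] says that (6) then gives numbers $p_i>0$ with $p_iw_{ij}=p_jw_{ji}$ on $D$. Hence

$$
\sum_{i\in D}p_i\sum_{j\in D,\ j\succ_\sigma i}w_{ij}
$$

does not depend on $\sigma$.

Now consider $\sum_{i\in D}p_i\big(F_i^\sigma(x)-F_i^\tau(y)\big)$ for any two orders. The terms with $j\in D$ cancel in total. Those with $j\in S\setminus D$ vanish, because $w_{ij}=0$. Those with $j\notin S$ are nonpositive, because $x_j-x_i<y_j-y_i$. Thus $\dot m\le0$. Exchanging $x$ and $y$ gives uniqueness.

(b)⇒(c) follows from Theorem III.4.

(c)⇒(a). Suppose that (6) fails at a point $e$ for a cycle with vertex set $S$. Reversing the cycle if necessary, assume that the left product is positive. Monotone functions have countably many discontinuities. After adding a suitable multiple of $\mathbf 1_S$ to $e$, we may therefore assume that $w_{ij}(e)=0$ for all $i\in S$, $j\notin S$.

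The polytope $Q=\mathrm{co}\{F_S^\sigma(e)\}\subset\mathbb R^S$ has nonempty interior. Indeed, suppose that $p^\top v$ is constant on $Q$. Exchanging two adjacent agents in an order gives $p_iw_{ij}(e)=p_jw_{ji}(e)$ for all $i,j\in S$. If no $p_i$ vanished, multiplying around the cycle would give (6). So some $p_i$ vanishes, and following the cycle backward gives $p=0$.

Choose $b$ so that the uniform average of the vectors $F^\sigma(e)$ is zero. Then $Q$ contains a ball of some radius $2\varepsilon>0$ around zero. Let $\delta>0$, and let $\phi$ be any Lipschitz function with $|\phi|\le\delta$ and $|\dot\phi|\le\varepsilon$. Put

$$
u=e+\phi\mathbf 1_S-\delta\mathbf 1_{S^c},\qquad U=e+\phi\mathbf 1_S+\delta\mathbf 1_{S^c}.
$$

We claim that $u$ is a subsolution when $\delta$ is small. Place $S^c$ at the bottom in a uniformly random order. Comparing $u$ with $e-\delta\mathbf 1$ by Lemma II.2 shows that the expected velocities on $S^c$ are nonnegative. By continuity, the total input from $S^c$ to each agent of $S$ differs from its value at $e$ by at most $\varepsilon$. The random order within $S$ can thus be chosen to give velocity $\dot\phi$ to every agent of $S$. This proves the claim.

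By reflection, $U$ is a supersolution. Theorem III.2 gives a bounded solution with $x_i(t)=e_i+\phi(t)$ for $i\in S$. A nonconvergent $\phi$ contradicts (c). ∎

**Remark IV.3.** Uniqueness for signum protocols under detailed balance is known; see the discussion in [7]. Condition (6) involves only jumps that occur at the same state. It therefore also holds, on any digraph, when the jumps along a cycle of length at least three never occur simultaneously.

## V. Systems with Piecewise Constant Communication

A system may violate (6) and still converge for its own bias. We now give an exact criterion for a single system. Throughout this section, all $g_{ij}$ are step functions.

Fix an equilibrium $e$. For disjoint $A,P\subseteq\mathcal I$, define the polytope

$$
V(A\mid P)=\mathrm{co}\{F_A^\sigma(e):\sigma\text{ places }P\text{ on top, then }A\text{, then the other agents}\}.
$$

It is the set of velocities available to the block $A$ when $P$ is displaced slightly above it and the other agents slightly below. If $A$ is empty, every sign condition on $V(A\mid P)$ is regarded as satisfied.

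Two rules follow from the definition.

- *Stacking.* If $A,A',P$ are disjoint, $v\in V(A\mid P)$ and $v'\in V(A'\mid P\cup A)$, then $(v,v')\in V(A\cup A'\mid P)$.
- *Restriction.* Let $D\subseteq A$. If $V(A\mid P)$ contains a nonpositive vector, so does $V(D\mid P)$. If $V(A\mid P)$ contains a nonnegative vector, so does $V(D\mid P\cup(A\setminus D))$.

For the first rule, order the two blocks independently. For the second, move $D$ to the top or to the bottom of $A$, keeping its internal order.

Call $T$ *upper* if $V(T\mid\emptyset)$ contains a nonnegative vector. Call $B$ *lower* if $V(B\mid B^c)$ contains a nonpositive vector. A set $T$ is a *stationary cut* if $T$ is upper and $T^c$ is lower.

The digraph $\Gamma(e)$ has the stationary cuts as its vertices. For stationary cuts $T\subsetneq T'$, it has

- an arc $T\to T'$ if $V(T'\setminus T\mid T)$ contains a positive vector;
- an arc $T'\to T$ if $V(T'\setminus T\mid T)$ contains a negative vector.

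Reflection preserves this digraph, with each cut replaced by its complement.

**Lemma V.1.** *Let $T$ be upper and $B$ lower, with $T\cap B=\emptyset$. Let $A\subseteq(T\cup B)^c$, possibly empty, be such that $V(A\mid T)$ contains a positive vector. Then there is a set $D$ with $A\subseteq D\subseteq(T\cup B)^c$ such that $V(D\mid T)$ contains a positive vector and $T\cup D$ is a stationary cut.*

*Proof.* Choose $D$ maximal subject to the inclusions and the positivity condition. By stacking, $T'=T\cup D$ is upper. Put $R=(T'\cup B)^c$. If $R$ is empty, we are done.

Otherwise, for $h\in V(R\mid T')$, let $G(h)$ be the convex hull of those generators of $V(R\mid T')$ whose order on $R$ is compatible with $h$. This map has nonempty convex values and closed graph. Kakutani's theorem gives an $h\in G(h)$.

Suppose that $\max_ih_i>0$, and let $D'$ be the set of maximizers. Every compatible order places $D'$ at the top of $R$. Hence $h_{D'}$ is a positive vector in $V(D'\mid T')$. Stacking then contradicts the maximality of $D$.

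Thus $h\le0$. Stacking $R$ above $B$ shows that $R\cup B=(T')^c$ is lower. ∎

**Theorem V.2.** *Consider (1) with nondecreasing step functions, any digraph and any bias. The following are equivalent.*

(a) *Every bounded solution converges to an equilibrium.*

(b) *There is no nonconstant periodic solution.*

(c) *For every equilibrium $e$, the digraph $\Gamma(e)$ has no directed cycle.*

*Proof.* (a)⇒(b) is clear.

(b)⇒(c). Fix an equilibrium $e$, and take $\eta$ as in (2). Let $T\to T'$ be an arc of $\Gamma(e)$ with $T\subsetneq T'$, and put $D=T'\setminus T$. Choose $c>0$ so that some vector of $V(D\mid T)$ has all entries at least $c$. Consider

$$
z(t)=e+\eta\mathbf 1_T+ct\mathbf 1_D,\qquad0\le t\le\eta/c.
$$

At interior times, (3) gives

$$
\mathcal K(z(t))=V(T\mid\emptyset)\times V(D\mid T)\times V((T')^c\mid T').
$$

Apply restriction to $0\in\mathcal K(e)=V(\mathcal I\mid\emptyset)$. It shows that the first factor contains a nonpositive vector and the third a nonnegative vector. Since $T$ and $T'$ are stationary, the first factor also contains a nonnegative vector and the third a nonpositive one. Since $T^c$ is lower, restriction gives a nonpositive vector in the second factor.

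Thus $z$ is both a subsolution and a supersolution. It is therefore a solution from $e+\eta\mathbf 1_T$ to $e+\eta\mathbf 1_{T'}$. By reflection, arcs from a larger cut to a smaller one give such solutions too. Concatenating them along a directed cycle would give a nonconstant periodic solution.

(c)⇒(a). The limit of a convergent solution is an equilibrium, by Property II.3. Suppose that $x$ is a bounded solution that does not converge. We construct a directed cycle in four steps.

*Step 1: velocities at limit points.* Let $z$ be a subsolution on $[-1,0]$ with $z_T(t)\le z_T(0)$ for all $t$, where $T\subseteq\mathcal I$. Then

$$
\mathcal K(z(0))\text{ contains a vector }v\text{ with }v_T\ge0. \tag{7}
$$

Indeed, fix $\varepsilon>0$. For small $s>0$, upper semicontinuity and convexity show that $(z(0)-z(-s))/s\le v+\varepsilon\mathbf 1$ for some $v\in\mathcal K(z(0))$. The left side is nonnegative on $T$. Letting $\varepsilon\to0$ gives (7).

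Let $\omega$ be the set of limit points of $x(t)$ as $t\to\infty$. Taking limits of translates shows that through each point of $\omega$ there is a solution, defined on $\mathbb R$, that stays in $\omega$.

*Step 2: an equilibrium at the center of the oscillation.* Put $\overline x_i=\limsup x_i(t)$ and $\underline x_i=\liminf x_i(t)$. For each $i$, choose a solution in $\omega$ whose $i$th coordinate equals $\overline x_i$ at time zero. By Lemma III.1, the maximum $z$ of these $n$ solutions is a subsolution, and $z(t)\le z(0)=\overline x$. By (7), $\overline x$ is a subequilibrium. By reflection, $\underline x$ is a superequilibrium.

Let $2r=\|\overline x-\underline x\|>0$. Theorem III.2 gives an equilibrium $e$ with

$$
\overline x-r\mathbf 1\le e\le\underline x+r\mathbf 1.
$$

Put $h(t)=x(t)-e$ and $\Omega=\omega-e$. Then $\Omega\subseteq[-r,r]^n$, and some coordinate $k$ satisfies

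$$
\limsup h_k(t)=r,\qquad\liminf h_k(t)=-r. \tag{8}
$$

All cuts below refer to this $e$.

*Step 3: cuts that separate the extreme agents.* For $y\in\Omega$, let $T(y)=\{i:y_i=r\}$ and $B(y)=\{i:y_i=-r\}$. By (7), $\mathcal K(e+y)$ contains a vector that is nonnegative on $T(y)$. Represent it by a random order, and move $T(y)$ to the top, keeping its internal order. Comparing $e+y$ with $e+r\mathbf 1$ by Lemma II.2 shows that $T(y)$ is upper. By reflection, $B(y)$ is lower.

For $T\subseteq\mathcal I$, define

$$
\rho_T(y)=\min\big(\{r-y_i:i\notin T\}\cup\{r+y_i:i\in T\}\big).
$$

For $y\in\Omega$, we have $\rho_T(y)>0$ exactly when $T(y)\subseteq T\subseteq B(y)^c$. Let $\mathcal A$ be the family of stationary cuts $T$ such that $\rho_T(y)>0$ for some $y\in\Omega$. Lemma V.1, applied to $T(y)$, $B(y)$ and $A=\emptyset$, shows that $\mathcal A$ is nonempty.

*Step 4: every cut in $\mathcal A$ has a successor in $\mathcal A$.* Fix $T\in\mathcal A$ and write $\rho(t)=\rho_T(h(t))$. Then $\limsup\rho>0$, while $\liminf\rho\le0$ by (8). With $\eta$ as in (2), choose

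$$
0<s<\min\{r,\ \eta,\ \limsup\rho\}.
$$

The Lipschitz function $\rho$ passes from $s$ to $s/2$ at arbitrarily late times. Hence there are times $t_l\to\infty$ with $s/2\le\rho(t_l)\le s$ and $\dot\rho(t_l)<0$. We choose them outside the null sets where the differential inclusion or Property II.3(3) fails.

Pass to a subsequence, and reflect if necessary. We may then assume that

$$
A=\{i\notin T:\ r-h_i(t_l)=\rho(t_l)\}
$$

is nonempty and independent of $l$, and that $h(t_l)\to y\in\Omega$. Every agent in $A$ has velocity $-\dot\rho(t_l)>0$ at time $t_l$.

For large $l$ and $i\in A$, compare the arguments of $g_{ij}$ at $x=x(t_l)$ and at $e$.

- If $j\in A$, then $x_j-x_i=e_j-e_i$.
- If $j\notin T\cup A$, then $h_j<h_i$. Hence $g_{ij}^+(x_j-x_i)\le g_{ij}^-(e_j-e_i)$.
- If $j\in T$, then $h_j-h_i\le s+o(1)<2\eta$. Hence $g_{ij}^+(x_j-x_i)\le g_{ij}^+(e_j-e_i)$, by (2).

Thus $F_A^\sigma(x)\le F_A^\tau(e)$, where $\tau$ places $T$ on top, followed by $A$ in the order $\sigma$. Taking expectations shows that $V(A\mid T)$ contains a positive vector.

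Since $\rho_T(y)\ge s/2$, we have $T(y)\subseteq T\subseteq B(y)^c$. Moreover $y_i\ge r-s>0$ on $A$, so $A$ is disjoint from $B(y)$. Apply Lemma V.1 to $T$, $B(y)$ and $A$. It gives a stationary cut $T'\supseteq T\cup A$, disjoint from $B(y)$, and an arc $T\to T'$. Since $T(y)\subseteq T'\subseteq B(y)^c$, the cut $T'$ belongs to $\mathcal A$.

The family $\mathcal A$ is finite and nonempty, and each of its members has a successor in it. Hence $\Gamma(e)$ has a directed cycle, contrary to (c). ∎

Each vertex and arc of $\Gamma(e)$ can be tested by linear programming, but the resulting test has exponential size. For general step functions, a polynomial test would imply $\mathrm P=\mathrm{NP}$.

**Proposition V.3.** *For systems (1) with rational data and step functions having finitely many jumps, deciding whether all solutions converge is coNP-hard. This holds even if $\mathcal G$ has a root and all solutions are bounded.*

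*Proof.* Take a loopless digraph with vertex set $W$ and $N\ge1$ arcs. Let $f(\sigma)$ count its arcs $(i,j)$ with $j\succ_\sigma i$. Given an integer $k$ with $N/2<k\le N$, deciding whether $\max_\sigma f(\sigma)\ge k$ is a form of the NP-complete feedback arc set problem [20].

We use agents $i$ and $i'$ for each $i\in W$, a hub $o$, and an anchor $z$. Set $g_{ij}(s)=1_{\{s>0\}}$ on each given arc. On the tree formed by the pairs $\{i,i'\}$ and $\{i',o\}$, use $8N\,\mathrm{sign}$ in both directions. Finally, set

$$
b_o=\tfrac12-k,\qquad g_{oz}(s)=(N+1)\,\mathrm{sign}(s)\,1_{\{|s|>1\}}.
$$

All other data vanish. The anchor is a stationary root, and we take $x_z=0$. Let $S$ be the set of the other agents.

The absolute values of the non-tree terms sum to at most $3N+1$. If the agents of $S$ disagree, a tree edge leaves the set of highest ones. Their total velocity is then at most $3N+1-8N<0$, and the opposite bound holds for the lowest ones. After a finite time, all agents of $S$ therefore share a position $c(t)$. From then on,

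$$
|S|\,\dot c=\mathbb Ef(\sigma)+\tfrac12-k+\gamma,
$$

where $\gamma$ is the input from the anchor. The right side is positive for $c<-1$ and negative for $c>1$, so all solutions are bounded. If $\max f<k$, it is at most $-\frac12$ for $c>-1$ and at least $\frac32$ for $c<-1$. In this case every solution converges.

Suppose instead that $\max f\ge k$. Then $f+\frac12-k$ is positive for some order of $W$ and negative for its reverse. We show that each order of $W$ yields a rigid motion of $S$ in the region $|c|<1$.

Place $o$ above or below all of $W$ with equal probability. For each $i$, consider the two mean signs for "$i'$ above $i$" and "$o$ above $i'$". Placing $i'$ above or below both $i$ and $o$ gives $\pm(1,-1)$. Placing it between them for one position of $o$, and otherwise above or below both with equal probability, gives $\pm(\frac12,\frac12)$. Mixtures give every pair in $[-\frac12,\frac12]^2$, independently for each $i$.

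Each tree edge can thus transfer any velocity of magnitude at most $4N$. The remaining velocities have $\ell^1$ norm at most $2N$, so they can be equalized. Hence $S$ can move rigidly in both directions, and a nonconstant periodic solution exists. ∎

## VI. Applications to Quantized Consensus Protocols

### A. Symmetric quantizers

Let $\mathtt q_\Delta(s)=\Delta\lfloor s/\Delta+\frac12\rfloor$. We allow agent $i$ its own step size $\Delta_i>0$ and consider

$$
\dot x_i=\sum_{j\ne i}a_{ij}\,\mathtt q_{\Delta_i}(x_j-x_i),\qquad a_{ij}\ge0. \tag{9}
$$

**Theorem VI.1.** *Consider (9) on any weighted digraph.*

1. *All solutions are bounded. From every initial state, the greatest and least solutions reach equilibria in finite time.*
2. *All solutions converge if and only if every $\Gamma(e)$ is acyclic. This is decidable if $\mathcal G$ has a root and the weights and step sizes are rational.*
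3. *Solutions are unique and reach equilibria in finite time in each of the following cases:*
   - *the step sizes are linearly independent over $\mathbb Q$;*
   - *the step sizes are equal, and the product of the weights along each directed cycle of even length equals the product in the reverse direction.*

*Proof.* The vector field vanishes near the origin, so $\Phi^\pm_t(0)=0$. Item 1 follows from Theorems III.3 and III.4. The equivalence in item 2 then follows from Theorem V.2.

If $\mathcal G$ has a root, the proof of (5) gives a computable box containing all equilibria with $e_1=0$. The hyperplanes $x_j-x_i\in(\mathbb Z+\frac12)\Delta_i$ divide this box into finitely many faces. On each relatively open face, all the vectors $F^\sigma$ are constant. Finitely many rational linear programs therefore determine which faces consist of equilibria, together with their digraphs $\Gamma(e)$.

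For item 3 we verify (6). If either product in (6) is positive, orient the cycle so that the left one is. The differences along the cycle sum to zero, so

$$
\sum_{l=1}^k\left(m_l+\tfrac12\right)\Delta_{i_l}=0
$$

for some integers $m_l$. This is impossible for rationally independent step sizes. For equal step sizes $\Delta$, it forces $k$ to be even. Moreover $w_{ij}=\Delta a_{ij}$ in both directions along the cycle, so (6) holds by assumption. Theorems IV.2 and III.4 complete the proof. ∎

**Remark VI.2.** The first case of item 3 covers almost every choice of step sizes. The second includes undirected graphs, acyclic digraphs and directed rings of odd length. It is sharp when biases are allowed. If an even cycle violates it, place its agents alternately at $0$ and $\Delta/2$. Then (6) fails, and some bias produces a bounded nonconvergent solution.

The next example shows that convergence can fail with equal step sizes and no bias. A solution need not even approach the set of equilibria.

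**Example VI.3.** Take nine agents with $\Delta_i=1$ and the following nonzero weights:

$$
\begin{gathered}
a_{12}=a_{23}=a_{34}=a_{41}=8,\qquad a_{16}=a_{36}=a_{25}=a_{45}=4,\\
a_{92}=2,\qquad a_{96}=a_{57}=a_{72}=a_{68}=a_{89}=1.
\end{gathered}
$$

The digraph is strongly connected. For $|\phi|,|\zeta|<0.05$, consider the states

$$
\begin{gathered}
x_1=x_3=\phi-\tfrac14,\qquad x_2=x_4=\phi+\tfrac14,\qquad x_9=\zeta-\tfrac14,\\
x_5=-x_6=0.8,\qquad x_7=-x_8=0.4.
\end{gathered}
$$

Agents 5–8 have zero velocity. If $\phi\ne\zeta$, agent 9 has velocity $\mathrm{sign}(\phi-\zeta)$. For $i=1,\dots,4$, we have $F_i^\sigma=4$ if the next agent in the cyclic sequence $1,2,3,4$ is above $i$, and $F_i^\sigma=-4$ otherwise.

The order $1\prec2\prec3\prec4$ gives the velocities $(4,4,4,-4)$. Averaging over its four cyclic shifts gives $(2,2,2,2)$. The reversed orders give $(-2,-2,-2,-2)$. We therefore have a solution whenever $\dot\phi=\pm2$ and $\dot\zeta=\mathrm{sign}(\phi-\zeta)\ne0$ almost everywhere.

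Let $\delta=0.01$. On $[0,8\delta]$, let $\phi$ interpolate linearly between

$$
(0,2\delta),\quad(3\delta,-4\delta),\quad(7\delta,4\delta),\quad(8\delta,2\delta),
$$

and let $\zeta$ interpolate between $(0,2\delta)$, $(4\delta,-2\delta)$ and $(8\delta,2\delta)$. Their periodic extensions meet these requirements. The state is not an equilibrium when $\phi\ne\zeta$, and the set of equilibria is closed. Hence this periodic solution does not approach that set.

### B. Asymmetric quantizers

In [1], the floor quantizer was shown to admit sliding consensus for two agents. In fact, every solution drifts as soon as the graph has two roots.

**Corollary VI.4.** *Replace the quantizers in (9) by $\Delta_i\lfloor s/\Delta_i\rfloor$. If $\mathcal G$ has at least two roots, there is a $c>0$ such that every solution satisfies $x_i(t)\le C-ct$ for all $i$, with $C$ depending on the solution.*

*Proof.* Let $L$ be the graph Laplacian, so that $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. There is a probability vector $p$, positive exactly on the roots, with $p^\top L=0$.

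The right limit of the quantizer at $s$ is at most $s$, and its left limit is strictly less than $s$. The roots contain a directed cycle, and every order selects a left limit on some edge of this cycle. Hence

$$
p^\top F^\sigma(x)<-p^\top Lx=0
$$

for all $x$ and $\sigma$. Every element of $\Lambda$ is therefore negative. Apply Theorem IV.1 with $c=-\lambda^+$. ∎

## VII. Conclusion

The Filippov solutions of a monotone relative-state protocol lie between two nonexpansive semiflows, on every fixed digraph. For step functions, convergence of all bounded solutions fails exactly when groups of agents can slide through a cycle of stationary cuts near an equilibrium. This can happen for the standard symmetric quantizer, and rationally independent step sizes exclude it.

For monotone functions other than step functions, our exact convergence criterion concerns all biases at once. A criterion for a single bias remains open in that setting, as do explicit bounds on the settling time.
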